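# Real-time Preference Optimization with Noise-Free Feedback: Near-Minimax Time and Exponential Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who operates a plant may be able to say only whether the present moment is better or worse than the previous one. We determine how fast such answers can steer the plant to its optimal steady state when they are noise-free. We consider disturbance-free, exponentially stable plants of arbitrary order with a strongly convex steady-state objective. Bounds on the decay rate, the curvature and the first two derivatives are known. Over this class, the minimax time to reach accuracy $\varepsilon$ is $\log^2(1/\varepsilon)$, up to a factor of order $(\log\log(1/\varepsilon))^3$. Static problems need only $\log(1/\varepsilon)$ comparisons, so transients essentially square the complexity. The lower bound covers randomized controllers that know the plant and measure its state, and it uses plants whose order grows with the horizon. The upper bound is attained by a deterministic model-free controller. On every instance with three continuous derivatives, the same controller converges exponentially, with instance-dependent constants.

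## I. Introduction

Buildings, vehicles and assistive devices should settle at the operating point that their user likes best. Feedback optimization finds optimal steady states without an accurate plant model [2], [3], and extremum seeking can do so exponentially fast [4]. These methods need numerical measurements of performance, whereas a person more readily reports whether things have just improved.

Wang, Xu and Jones [1] posed this problem for a dynamic plant. Their controller receives one comparison between consecutive time steps. For Bradley–Terry answers and a sufficiently fast plant, they bound the mean squared error by a decaying term plus a floor that depends on the plant and on the exploration amplitude. They observe faster convergence in simulations with noise-free answers, and leave the theory of that model open.

Without dynamics, noise-free comparisons are well understood. A smooth, strongly convex function can be minimized with $O(\log(1/\varepsilon))$ of them (see [5], [6], and [7] for an accelerated method), and gradient directions can be recovered by bisection [8], [9]. With dynamics, the accept–reject method of [10] has stationarity bounds in which the transients enter as accumulated oracle errors. Worst-case identification with binary sensors [11] is also related, but it concerns learning a linear model. To our knowledge, it was not known whether the static rate survives when every comparison passes through a plant.

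The difficulty is one of scale. At distance $r$ from the optimum, a move of size $r$ changes the steady-state utility by order $r^2$. The same move can excite a transient of order $r$, and the user's answer then reflects the transient. Waiting for it to decay costs order $\log(1/r)$ steps per move. A controller might hope to avoid this cost by shaping its inputs or by learning the transient.

We show that in the worst case it essentially cannot, although on each fixed smooth instance it eventually can. Under Assumptions 1–4 below, which add differentiability of the plant and utility to the setting of [1], we prove three results.

1. One model-free controller drives the state and input errors below $Ce^{-c\sqrt k}$ at time $k$, uniformly in the plant order. The known decay rate may be any number in $(0,1)$ (Theorem 1).
2. If the plant and utility are $C^3$, the same controller converges exponentially, with instance-dependent constants (Theorem 2).
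3. Suppose the bound $K$ that defines the class exceeds an absolute constant. Then for every controller and every large $T$, some $C^\infty$ instance with $T+2$ states leaves an error of at least $\exp(-C\sqrt T\log^{3/2}T)$ at time $T$, with high probability (Theorem 3).

## II. Problem Formulation and Preliminaries

### A. Notation

Norms are Euclidean or induced, $e_i$ is the $i$-th unit vector, and logarithms are natural. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on the parameters $K,\rho,p$ below. They may change from line to line.

### B. Problem Formulation

The plant is
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^{n_x},\quad u_k\in\mathbb R^p,\quad k\ge1 .$$
As in [1], the user has a latent utility $\Phi(x,u)$, and smaller values are better. Fix $K\ge2$ and $\rho\in(0,1)$.

**Assumption 1.** There is a $K$-Lipschitz map $h$ with $h(u)=f(h(u),u)$. Under any constant input $u$ and from any state, $\|x_{k+j}-h(u)\|\le K\rho^j\|x_k-h(u)\|$.

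This follows, for suitable $K$ and $\rho$, from the Lyapunov and Lipschitz conditions in [1].

**Assumption 2.** The function $\tilde\Phi(u)=\Phi(h(u),u)$ is $K$-smooth and $K^{-1}$-strongly convex. Its minimizer $u^*$ and the state $x^*=h(u^*)$ satisfy $\|u^*\|\le1$ and $\|x_1-x^*\|\le K$.

**Assumption 3.** The maps $f$ and $\Phi$ are $C^2$, with $\|Df\|,\|D^2f\|,\|D^2\Phi\|\le K$ and $\|\nabla\Phi(x^*,u^*)\|\le K$.

Let $\mathcal C(K,\rho,p)$ be the class of instances $(f,\Phi,x_1)$, of any order $n_x$, that satisfy Assumptions 1–3. The goal is to steer $(x_k,u_k)$ to $(x^*,u^*)$.

### C. User model

Write $y_k=\Phi(x_{k+1},u_k)$.

**Assumption 4.** After step $k\ge2$ the user reports $b_k=1$ if $y_k<y_{k-1}$ and $b_k=-1$ if $y_k>y_{k-1}$. Ties are broken arbitrarily.

A controller chooses $u_{k+1}$ as a measurable function of $b_2,\dots,b_k$ and a random seed. It knows $K,\rho,p$.

**Remark 1.** Stability alone does not make the answers informative. Take scalar inputs in $[-1,1]$ and the plant
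$$z_{k+1}=u_k,\qquad z'_{k+1}=-\operatorname{sgn}(z'_k)\big(|z'_k|/2+2|u_k-z_k|\big),\qquad (z_1,z'_1)=(0,1),$$
with $\Phi=z'+(u-u^*)^2/2$. Assumptions 1 and 2 hold for suitable constants. The change in $z'$ always dominates the change in the quadratic term, so the answers alternate whatever the inputs and $u^*$ are.

## III. Controller Design with Noise-Free Feedback

The controller keeps a center $a$ and a radius $r$ with $\|a-u^*\|\le r$. In each round it tries to shrink the radius quickly, checks the outcome, and falls back on a slower reliable step if the check fails. Let $\lambda=\rho^{1/3}$, and let $r_0\in(0,1)$ be a sufficiently small constant depending on $K,\rho,p$. Put
$$\bar r=\min\{r,r_0\},\qquad n=\lceil 10\log(1/\bar r)/\log(1/\lambda)\rceil ,$$
so that $\lambda^n\le\bar r^{10}$.

**Tests.** A test of coordinate $i$ at $u$, with length $N$ and slope $s$, holds $u$ for $N$ steps. It then applies $u+se_i,u+2se_i,\dots,u+Nse_i$ and returns minus the last answer. A *long test* has $N=n$ and $s=\bar r^4$. A test is *$\alpha$-accurate* if it returns the sign of $\partial_i\tilde\Phi(u)$ or if $|\partial_i\tilde\Phi(u)|\le\alpha$.

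**Halve$(a,r)$.** Let $\alpha=r/(10K^2p)$. Repeat the following $\lceil50K^5p^2\rceil$ times: test every coordinate at $a$, and subtract from $a$ the vector of results multiplied by $\alpha$. Return $a$.

**Check$(\hat a,r')$.** Let $\eta=r'/(2K^2p)$. Accept if, for every $i$, the long tests of coordinate $i$ at $\hat a+\eta e_i$ and $\hat a-\eta e_i$ return $1$ and $-1$, respectively.

The quick attempts are called *trials*. Each has an integer parameter $N\ge1$, and we put $m=\lfloor\log(1/r)/N\rfloor$.

**Descent trial $(N)$.** Hold $a$ for $n$ steps and set $\hat a=a$. For $\nu=0,\dots,m-1$, replace $\hat a$ by Halve$(\hat a,2^{-\nu}r)$, using tests of length $N$ and slope $2^{-\nu}r/N^3$.

**Balance trial $(N,j,w)$.** Here $0\le j<N$ and $w\in\{\pm e_1,\dots,\pm e_p\}$. For a point $u$ and a coordinate $i$, a number $\hat F_i(u)$ is measured as follows.

- Run a long test, with slope $s=r^4$, and continue its ramp for $m$ periods of $N$ steps.
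- In the first step of period $\nu=0,\dots,m-1$, add $s\tau_\nu w$ to the input increment.
- Read the answer $b$ at step $j+1$ of that period and update
$$\tau_{\nu+1}=\tau_\nu+bR_\nu/4,\qquad \tau_0=0,\qquad R_\nu=Nr(3/4)^\nu .$$
- Set $\hat F_i(u)=-\tau_m$.

Measure the vector $\hat F$ at $a,a+re_1,\dots,a+re_p$. Let $\hat J$ have columns $(\hat F(a+re_i)-\hat F(a))/r$, and return $\hat a=a-\hat J^{-1}\hat F(a)$.

A trial is *abandoned* if $\hat J$ is singular, or if its next input or its output would lie farther than $3Kr$ from $a$. There are countably many trials. Fix a list in which each appears infinitely often.

**Algorithm 1: Controller with noise-free comparisons**

> Start with $a=0$, $r=1$ and the first trial in the list. Repeat the following round.
>
> 1. If $r>r_0$, go to line 4.
> 2. Run the current trial, and put $r'=\tfrac12r^{1+1/(8N)}$.
> 3. If the trial was not abandoned and Check$(\hat a,r')$ accepts, set $(a,r)\leftarrow(\hat a,r')$ and end the round. Otherwise advance to the next trial in the list.
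> 4. Set $a\leftarrow$ Halve$(a,r)$ using long tests, and set $r\leftarrow r/2$.

Several ingredients are classical. Reading the sign of the output slope along a ramp comes from sliding-mode extremum seeking [12]. Comparison-based descent in shrinking phases appears in [6], and bisection on a ratio of derivatives appears in [8] for static functions. Searching a list until one entry keeps succeeding is in the spirit of [13]. The balance trial differs in using the plant's own transient as the reference against which the gradient is measured.

## IV. Performance Analysis

### A. Stability and convergence

Let $\mathcal U=\{u:\|u-u^*\|\le5K\}$. Evaluate $A=D_xf$, $B=D_uf$ and $\nabla\Phi$ at $(h(u),u)$, and define the impulse response of the utility by
$$g_0(u)=B^\top\nabla_x\Phi+\nabla_u\Phi,\qquad g_j(u)=(A^jB)^\top\nabla_x\Phi\quad(j\ge1).$$

**Lemma 1.** Let Assumptions 1–3 hold. On $\mathcal U$ we have $\sum_jg_j=\nabla\tilde\Phi$, and both the norm and the Lipschitz constant of $g_j$ are at most $C\lambda^j$.

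There is also $\delta_0=\delta_0(K,\rho)>0$ with the following property. Let $u\in\mathcal U$, $\|x_t-h(u)\|\le\delta_0$, and $\|u_i-u\|\le\delta_0$ for $t\le i\le k$. Put $d_t=u_t-u$, $d_i=u_i-u_{i-1}$ for $i>t$, and
$$E_k=\max\Big\{\lambda^{k-t}\|x_t-h(u)\|,\ \max_{t\le i\le k}\lambda^{k-i}\|u_i-u\|\Big\}.$$
Then $\|x_{k+1}-h(u)\|\le CE_k$, and for $k>t$,
$$y_k-y_{k-1}=\sum_{j=0}^{k-t}g_j(u)^\top d_{k-j}+O\big(E_k^2+\lambda^{k-t}\|x_t-h(u)\|\big).\tag{1}$$

*Proof.* See Appendix A.

**Remark 2.** By (1), a single small step from rest is judged by $g_0$, whereas a long ramp is judged by $\sum_jg_j=\nabla\tilde\Phi$. This is why the tests use ramps.

**Lemma 2.** Let Assumptions 1–4 hold and let $r_0$ be small enough.

(a) A long test at $u\in\mathcal U$, started from a state within $4K^2$ of $h(u)$, is $\bar r^3$-accurate. Its inputs stay within $\bar r$ of $u$, and its final state is within $\bar r$ of $h(u)$.

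(b) Let $\|a-u^*\|\le r$. As long as its tests are $\alpha$-accurate, the iterates of Halve$(a,r)$ stay within $Kr$ of $u^*$. If all its tests are $\alpha$-accurate, its output is within $r/2$ of $u^*$.

(c) Let $r\le r_0$ and $r'\ge r^2$, and let the tests in Check$(\hat a,r')$ be $r^3$-accurate. Acceptance implies $\|\hat a-u^*\|\le r'$. Conversely, $\|\hat a-u^*\|\le r'/(4K^4p)$ implies acceptance.

*Proof.* See Appendix B.

**Theorem 1.** Let Assumptions 1–4 hold. For a sufficiently small $r_0=r_0(K,\rho,p)$, Algorithm 1 satisfies
$$\|u_k-u^*\|+\|x_k-x^*\|\le Ce^{-c\sqrt k}\qquad\text{for all }k\ge1,$$
where $C$ and $c$ depend only on $K,\rho,p$.

*Proof.* See Appendix C.

This bound holds even if no trial is ever accepted. With one more derivative, some trial eventually always succeeds.

**Lemma 3.** In the setting of Theorem 1, let $f$ and $\Phi$ be $C^3$. There is a trial that is accepted whenever Algorithm 1 runs it with $r$ below an instance-dependent positive threshold.

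*Proof.* See Appendix D.

**Theorem 2.** In the setting of Theorem 1, let $f$ and $\Phi$ be $C^3$. There are instance-dependent constants $C',c'>0$ such that Algorithm 1 satisfies
$$\|u_k-u^*\|+\|x_k-x^*\|\le C'e^{-c'k}\qquad\text{for all }k\ge1 .$$

*Proof.* See Appendix E.

Both theorems concern the inputs actually applied, including all probing.

### B. A fundamental limit

We now show that no controller makes Theorem 2 uniform over the class. Let $p=1$ and $\rho\le1/2$ for the construction, and fix a large horizon $T$. Choose a $C^\infty$ function $\psi:\mathbb R\to[-1,1]$ that equals the identity on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

The plant is a damped delay line,
$$x^{(0)}_{k+1}=\psi(u_k),\qquad x^{(j)}_{k+1}=\rho\,x^{(j-1)}_k\quad(1\le j\le T+1),\qquad x_1=(1,0,\dots,0).\tag{2}$$
The utility is
$$\Phi(x,u)=\varphi(u)+\frac1T\sum_{j=0}^T\xi_j\big(x^{(j)}-x^{(j+1)}/\rho\big).\tag{3}$$
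The sum vanishes at steady state. Thus $\tilde\Phi=\varphi$, and the unknown vector $\xi$ affects only transients.

Put $v_k=\psi(u_k)$ for $k\ge1$, $v_0=1$, and $v_k=0$ for $k<0$. Define
$$D_k=\rho^{-k}(v_k-2v_{k-1}+v_{k-2}),\qquad q_k=(D_k,D_{k-1},\dots,D_0,0,\dots,0)\in\mathbb R^{T+1},$$
with coordinates numbered from $0$. Since $x_{k+1}^{(j)}=\rho^jv_{k-j}$, for $2\le k\le T$ we have
$$y_k-y_{k-1}=\varphi(u_k)-\varphi(u_{k-1})+T^{-1}\rho^k\,\xi^\top q_k.\tag{4}$$

To track what a controller can learn about $\xi$, define
$$P_0=I,\qquad \sigma_k^2=q_k^\top P_k^{-1}q_k,\qquad P_{k+1}=P_k+T^4q_kq_k^\top/\sigma_k^2.\tag{5}$$
Here $P_k$ is the posterior precision of a standard Gaussian $\xi$ after each $\xi^\top q_i$, $i<k$, has been observed in Gaussian noise of standard deviation $T^{-2}\sigma_i$. Write $\Lambda=\sqrt T\log^{3/2}T$.

**Lemma 4.** For every sequence $v_1,\dots,v_T\in[-1,1]$,

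(a) $1=\sigma_0\le\sigma_1\le\dots\le\sigma_T\le e^{CT}$;

(b) $(P_t^{-1})_{00}\ge e^{-C\Lambda}$ for all $t\le T+1$.

*Proof.* See Appendix F.

**Remark 3.** With unrestricted query vectors, $T$ answers could reveal $T$ bits of $\xi_0$. Here the queries are successive shifts of one bounded signal, and part (b) says that they reveal only $O(\Lambda)$ bits.

The next lemma shows that if the transient is to be nearly known at a future time, the input must already be nearly determined for a while ahead.

**Lemma 5.** Fix $v_1,\dots,v_t\in[-1,1]$, integers $1\le N\le T-t$ and $0\le i\le N/4$, and $\beta\in(0,1]$. Let $Z(t,i,N,\beta)$ be the set of values of $v_{t+i}$ over all continuations in $[-1,1]^N$ that satisfy $\rho^{t+N}\sigma_{t+N}\le\beta$. Then
$$\operatorname{diam}Z(t,i,N,\beta)\le e^{C\Lambda}T^{CN}\beta^{3/4}.$$

*Proof.* See Appendix G.

At distance $r$ from the optimum, an answer reveals more about $\varphi$ only if the transient is known to within about $r^2$. Lemma 5 then fixes the input in advance to within about $r^{3/2}\ll r$. The controller therefore cannot both react to answers and keep receiving useful ones.

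**Theorem 3.** There is an absolute constant $K_0$ such that the following holds for all $K\ge K_0$, $\rho\in(0,1)$ and $p\ge1$. Under Assumption 4, for every $T\ge T_0(\rho)$ and every randomized controller, there is a $C^\infty$ instance in $\mathcal C(K,\rho,p)$ with $T+2$ states on which
$$\mathbb P\Big(\|u_T-u^*\|\ge\exp\big(-C\sqrt T\log^{3/2}T\big)\Big)\ge1-C/T .$$
This remains true if the controller knows $f$ and measures the state.

*Proof.* See Appendix H.

Let $T^*(\varepsilon)$ be the least $T$ for which some controller has the following guarantee on every instance of $\mathcal C(K,\rho,p)$: with probability at least $1/2$, $\|u_k-u^*\|\le\varepsilon$ for all $k\ge T$. For $K\ge K_0$ and small $\varepsilon$, Theorems 1 and 3 give
$$c\,\frac{\log^2(1/\varepsilon)}{(\log\log(1/\varepsilon))^3}\ \le\ T^*(\varepsilon)\ \le\ C\log^2(1/\varepsilon).$$

**Remark 4.** Theorems 2 and 3 are compatible because the hard instance depends on $T$. Its order and its third derivatives are not bounded uniformly in $T$.

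## V. An Analytical Example

Consider a room with temperature $x_{k+1}=\rho x_k+(1-\rho)u_k$. Let the utility $\Phi=\frac12(x-1)^2+\frac12u^2$ combine discomfort and energy use. Then $u^*=1/2$ and
$$g_0(u)=(1-\rho)(u-1)+u,\qquad g_j(u)=\rho^j(1-\rho)(u-1)\quad(j\ge1).$$

For $\frac{1-\rho}{2-\rho}<u<\frac12$, a user at rest reports that a small increase in heating is worse, although it improves the steady state. The energy cost is felt at once and the warmth arrives later. A long ramp test gives the correct sign. Since $g_0(u^*)=\rho/2>0$, the proof of Lemma 3 shows that a balance trial with $j=0$, $w=1$ and large $N$ eventually succeeds.

Without the energy term, every $g_j(u^*)$ vanishes, as in the quadratic example of [1]. In that case a descent trial succeeds.

## VI. Conclusion

For the class $\mathcal C(K,\rho,p)$ with $K\ge K_0$, noise-free consecutive comparisons require $\log^2(1/\varepsilon)$ steps in the worst case, up to a factor of order $(\log\log(1/\varepsilon))^3$. One controller attains the upper bound and also converges exponentially on every $C^3$ instance.

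The controller's constants are conservative, and it relies on the user resolving arbitrarily small differences. The remaining log-log gap is open. So are the minimax rates for fixed plant order, for bounded third derivatives, and for users with a perception threshold.

## Appendix

### A. Proof of Lemma 1

Differentiating the $j$-fold iterate of $f(\cdot,u)$ at $h(u)$ and using Assumption 1 gives $\|A^j\|\le K\rho^j$. Hence $I-A$ is invertible. By the implicit function theorem, $h$ is as smooth as $f$ and $Dh=\sum_jA^jB$. The chain rule gives $\sum_jg_j=\nabla\tilde\Phi$.

On $\mathcal U$, the quantities $A$, $B$ and $\nabla\Phi$ are bounded and Lipschitz. The product rule gives $\|D(A^j)\|\le Cj\rho^j\le C\lambda^j$, which proves the bounds on $g_j$.

Write $\tilde x_i=x_i-h(u)$ and $\tilde u_i=u_i-u$. Taylor's theorem gives
$$\tilde x_{k+1}=A^{k+1-t}\tilde x_t+\sum_{i=t}^kA^{k-i}(B\tilde u_i+\omega_i),\qquad \|\omega_i\|\le\tfrac K2\big(\|\tilde x_i\|^2+\|\tilde u_i\|^2\big).$$
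Note that $E_i\le\lambda^{i-k}E_k$ and $E_k\le\delta_0$.

Suppose inductively that $\|\tilde x_{i+1}\|\le C_1E_i$ for $t\le i<k$, where $C_1\ge1$. Then for $t\le i\le k$,
$$\|\omega_i\|\le KC_1^2\lambda^{-2}E_i^2\le KC_1^2\lambda^{2(i-k-1)}E_k^2 .$$
Because $\rho<\lambda^2$, there is $C_0\ge1$, independent of $C_1$, such that the linear terms have total norm at most $C_0E_k$ and the remainder terms have total norm at most $C_0C_1^2E_k^2$. The choice $C_1=2C_0$, $\delta_0=C_1^{-2}$ closes the induction.

Expanding $\Phi$ now yields
$$y_k=\tilde\Phi(u)+\sum_{j=0}^{k-t}g_j(u)^\top\tilde u_{k-j}+O\big(E_k^2+\lambda^{k-t}\|\tilde x_t\|\big).$$
Subtracting the same expression for $y_{k-1}$ proves (1). ∎

### B. Proof of Lemma 2

(a) After the hold, the state is within $C\bar r^{10}$ of $h(u)$. Apply Lemma 1 from the first step of the ramp. Along the ramp $E_k\le Cns$, so at its last step
$$\frac{y_k-y_{k-1}}s=\partial_i\tilde\Phi(u)+O(\lambda^n+n^2s+\bar r^{10}/s)=\partial_i\tilde\Phi(u)+O(n^2\bar r^4).\tag{6}$$
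For small $r_0$ the error is below $\bar r^3$, and $Cns\le\bar r$.

(b) Let $\Delta=\tilde\Phi(a)-\tilde\Phi(u^*)$, and let $\Delta^+$ be its value after one update. The vector $\varsigma$ of test results satisfies $\varsigma^\top\nabla\tilde\Phi(a)\ge\|\nabla\tilde\Phi(a)\|-2p\alpha$. By smoothness,
$$\Delta^+\le\Delta-\alpha\|\nabla\tilde\Phi(a)\|+3Kp\alpha^2.$$
If $\|\nabla\tilde\Phi(a)\|\ge4Kp\alpha$, then $\Delta^+\le\Delta-\alpha^2$. Otherwise strong convexity gives $\Delta\le8K^3p^2\alpha^2$, so $\Delta^+\le11K^3p^2\alpha^2\le r^2/(8K)$. Thus
$$\Delta^+\le\max\{\Delta-\alpha^2,\ r^2/(8K)\}.$$
Initially $\Delta\le Kr^2/2=50K^5p^2\alpha^2$. Both claims follow from $\|a-u^*\|^2\le2K\Delta$.

(c) For small $r_0$ we have $r^3<\eta/(2K)$. Acceptance implies $\pm\partial_i\tilde\Phi(\hat a\pm\eta e_i)\ge-r^3$. Hence $|\partial_i\tilde\Phi(\hat a)|\le2K\eta$, and $\|\hat a-u^*\|\le2K^2\sqrt p\,\eta\le r'$.

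Conversely, if $\|\hat a-u^*\|\le r'/(4K^4p)=\eta/(2K^2)$, then
$$\pm\partial_i\tilde\Phi(\hat a\pm\eta e_i)\ge\eta/K-\eta/(2K)>r^3,$$
so every test returns the required sign. ∎

### C. Proof of Theorem 1

We prove the following statements by induction over time:

- every long test is $\bar r^3$-accurate;
- every round starts with $\|a-u^*\|\le r$;
- all inputs of a round lie within $5Kr$ of $u^*$.

For small $r_0$ we have $\bar r^3\le\alpha$ and $r^2\le r'\le r/2$. As long as the long tests so far have been accurate, the second and third statements follow from Lemma 2 and the rule for abandoning trials. It remains to verify the condition on the initial state in Lemma 2(a).

While $r>r_0$, only long tests are run, at points within $K$ of $u^*$. The first starts within $K+K^2$ of its steady state. Each later one starts within $1+2K^2$ of its steady state. Both bounds are below $4K^2$, and the state is bounded by $C$ throughout this phase.

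Let $t_0$ be the start of the first round with $r\le r_0$. The preceding test was at a point within $2Kr_0$ of $u^*$, so $\|x_{t_0}-x^*\|\le(2K^2+1)r_0$. All subsequent inputs so far lie within $5Kr_0$ of $u^*$. Lemma 1 at $u=u^*$ gives
$$\|x_k-x^*\|\le Cr_0\qquad(k\ge t_0),\tag{7}$$
with $C$ independent of $r_0$. For small $r_0$, this verifies the condition and completes the induction.

Now fix $r_0$, small enough also that (7) keeps the state within $\delta_0$ of $h(u)$ whenever $\|u-u^*\|\le5Kr_0$, and that $10Kr_0\le\delta_0$. Let $L_i=1+\log(1/r)$ at the start of round $i$. Since $mN\le\log(1/r)$, that round lasts at most $CL_i$ steps, whichever trial is used. The radius at least halves in each round, so $i\le CL_i$.

If step $k$ belongs to round $i$, then
$$k\le C\sum_{i'\le i}L_{i'}\le CL_i^2,\qquad \|u_k-u^*\|\le Ce^{-L_i}\le Ce^{-c\sqrt k}.\tag{8}$$
The state bound follows from Lemma 1 with $u=u^*$ and $t=t_0$, using $\sqrt k\le\sqrt j+(k-j)$ for $1\le j\le k$. The first $t_0\le C$ steps are absorbed into the constant. ∎

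### D. Proof of Lemma 3

By Lemma 2(c), it suffices to find a trial that, for all small $r$, is not abandoned and satisfies
$$\|\hat a-u^*\|=o\big(r^{1+1/(8N)}\big)\qquad\text{as }r\to0.\tag{9}$$
By (7), Lemma 1 applies throughout.

*Case 1: $g_j(u^*)=0$ for every $j$.* Use a descent trial with $2^{1/N}\le\lambda^{-1/2}$. We show by induction that all its tests are accurate enough for Lemma 2(b).

Consider a test at $u$ during call $\nu$ of Halve, ending at time $k$. Put $\varrho=2^{-\nu}r\ge r^2$ and $s=\varrho/N^3$. By induction $\|u-u^*\|\le K\varrho$, so Lemma 1 gives $\|g_j(u)\|\le C\lambda^j\varrho$.

Every call lasts at least $N$ steps. Hence every input since the start of the trial satisfies
$$\|u_{k-j}-u\|\le C\varrho\,2^{j/N}\le C\varrho\lambda^{-j/2}.$$
The last $N$ increments equal $se_i$. Apply Lemma 1 from the start of the initial hold. Then
$$E_k\le C(Ns+\varrho\lambda^{N/2}+r^{10}),$$
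and the terms of (1) with $j\ge N$ sum to $O(\varrho^2\lambda^{N/2})$. So does $s\sum_{j\ge N}g_j(u)$. Therefore
$$\Big|\frac{y_k-y_{k-1}}s-\partial_i\tilde\Phi(u)\Big|\le C\varrho\big(N^3\lambda^{N/2}+N^{-1}+N^3r^6\big).$$

Choose $N$ large and then $r$ small. The right side is then below $\varrho/(10K^2p)$, which closes the induction. All inputs stay within $(K+2)r\le3Kr$ of $a$. Finally, $\|\hat a-u^*\|\le2^{-m}r\le2r^{1+(\log2)/N}$, which gives (9).

*Case 2: $g_j(u^*)\ne0$ for some $j$.* Choose $w\in\{\pm e_1,\dots,\pm e_p\}$ with $\Gamma=w^\top g_j(u^*)>0$. For $N>j$, put
$$\gamma_\mu(u)=w^\top g_{j+\mu N}(u),\qquad \gamma=\sum_{\mu\ge0}\gamma_\mu,\qquad F=\nabla\tilde\Phi/\gamma .$$
Near $u^*$ we have $\gamma_0\ge\Gamma/2$. Fix $N\ge6K/\Gamma$ so large that, near $u^*$,
$$\sum_{\mu\ge1}(4/3)^\mu|\gamma_\mu|\le\gamma_0/4.\tag{10}$$
Then $\gamma\ge3\Gamma/8$. Use the balance trial $(N,j,w)$.

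Consider the measurement of $\hat F_i(u)$, where $\|u-u^*\|\le2r$, and put $\tau^*=-F_i(u)$. Then $|\tau^*|\le2Kr/\gamma(u)\le R_0$. Also $|\tau_\nu|\le Nr\le1$ for small $r$. The ramp thus has $O(n)$ increments, each of norm at most $2s$.

At the reading step of period $\nu$, the extra increment of period $\nu-\mu$ has lag $j+\mu N$. Set $\tau_\nu=0$ for $\nu<0$. As in (6),
$$\frac{y_k-y_{k-1}}s=\partial_i\tilde\Phi(u)+\sum_{\mu\ge0}\gamma_\mu\tau_{\nu-\mu}+O(n^2r^4)=\sum_{\mu\ge0}\gamma_\mu(\tau_{\nu-\mu}-\tau^*)+O(n^2r^4).$$

We claim that $|\tau_\nu-\tau^*|\le R_\nu$. Suppose this holds up to $\nu$. Then $|\tau_{\nu-\mu}-\tau^*|\le(4/3)^\mu R_\nu$ for all $\mu\ge0$. By (10), the terms with $\mu\ge1$ contribute at most $\gamma_0R_\nu/4$. For small $r$ the remainder is also at most $\gamma_0R_\nu/4$, because $R_\nu\ge r^2$.

If $|\tau_\nu-\tau^*|>R_\nu/2$, the term $\mu=0$ therefore decides the answer, and the update moves toward $\tau^*$ by $R_\nu/4$. Otherwise the new error is at most $R_\nu/2+R_\nu/4$. In both cases it is at most $R_{\nu+1}$. This proves the claim, and $|\hat F_i(u)-F_i(u)|\le R_m$.

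For the rest of this proof, constants may depend on the instance. Since $f$ and $\Phi$ are $C^3$, the product rule bounds the second derivatives of $g_l$ near $u^*$ by $O((l+1)^2\rho^l)$. Thus $\gamma$ and $F$ are $C^2$ there. Moreover $F(u^*)=0$, and $J=DF(u^*)=\nabla^2\tilde\Phi(u^*)/\gamma(u^*)$ is invertible. It follows that
$$\hat J=J+O(r+R_m/r),\qquad \hat F(a)=J(a-u^*)+O(r^2+R_m).$$
As $\log(4/3)>1/4$, we have $R_m=O(r^{1+1/(4N)})$. For small $r$, the matrix $\hat J$ is invertible and $\|\hat a-u^*\|=O(r^2+R_m)$, which gives (9). The inputs and the output stay within $r+o(r)$ of $a$, so the trial is not abandoned. ∎

### E. Proof of Theorem 2

Suppose Algorithm 1 advanced in its list infinitely often. It would then reach the trial of Lemma 3 with $r$ below that lemma's threshold, and would never advance again. This is a contradiction.

Hence one trial, with some parameter $N$, is accepted in all sufficiently late rounds. In those rounds $\log(1/r)$ grows by a factor of at least $1+1/(8N)$. The sum in (8) is therefore at most an instance-dependent multiple of $L_i$, which gives exponential convergence of $u_k$. Lemma 1 at $u^*$ transfers it to $x_k$. ∎

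### F. Proof of Lemma 4

(a) We have $\sigma_0=D_0=1$ and $\sigma_T\le\|q_T\|\le e^{CT}$. Also
$$\sigma_k=\max\{\theta^\top q_k:\theta^\top P_k\theta\le1\},$$
and the maximizer $\theta=P_k^{-1}q_k/\sigma_k$ is supported on coordinates $0,\dots,k$.

Suppose $\sigma_0\le\dots\le\sigma_k$ with $k<T$. The shifted vector $\theta'=(0,\theta_0,\theta_1,\dots)$ satisfies $\theta'^\top q_0=0$ and $\theta'^\top q_{i+1}=\theta^\top q_i$. Hence
$$\theta'^\top P_{k+1}\theta'=\|\theta\|^2+T^4\sum_{i<k}\frac{(\theta^\top q_i)^2}{\sigma_{i+1}^2}\le\theta^\top P_k\theta=1 .$$
It follows that $\sigma_{k+1}\ge\theta'^\top q_{k+1}=\sigma_k$.

(b) For nonnegative weights $\omega=(\omega_0,\dots,\omega_T)$, extended by zeros, define
$$P(\omega)=I+\sum_k\omega_kq_kq_k^\top,\qquad G(\omega)=\log\det P(\omega),\qquad (S^j\omega)_k=\omega_{k+j},$$
$$I_j(\omega)=G(\omega)-G(S^j\omega).$$
Deleting the first $j$ rows and columns of $P(\omega)$ gives $P(S^j\omega)$, up to an identity block. So $I_j(\omega)$ is the log-determinant of the $j\times j$ Schur complement of $P(\omega)$ on the first $j$ coordinates. In particular $(P(\omega)^{-1})_{00}=e^{-I_1(\omega)}$. Schur complements of positive definite matrices are monotone and homogeneous of degree one.

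Now take $\omega_k=T^4/\sigma_k^2$ and $\kappa=\log(1+T^4)$. Then $P(\omega)=P_{T+1}$, and the matrix determinant lemma gives $G(\omega)=(T+1)\kappa$. For $1\le j\le T$ and $M=\sqrt{\kappa T}$, let
$$\mathcal B=\{0\le k\le T:\omega_{k+j}<e^{-M}\omega_k\}.$$
By (a), the weights are nonincreasing and
$$\sum_{k\le T-j}\log(\omega_k/\omega_{k+j})\le j\log(\omega_0/\omega_T)\le CjT.$$
Hence $|\mathcal B|\le j+CjT/M$.

Let $\omega'$ be $\omega$ with the entries in $\mathcal B$ set to zero. Then $P(\omega')\preceq e^MP(S^j\omega)$, so
$$I_j(\omega')\le I_j(S^j\omega)+jM .$$

Restore the deleted entries in increasing order of $k$. Just before entry $k$ is restored, the current matrix dominates $P_k$. Its log-determinant therefore rises by at most $\log(1+\omega_k\sigma_k^2)=\kappa$. Since $G(S^j\omega)\ge G(S^j\omega')$,
$$I_j(\omega)-I_j(\omega')\le G(\omega)-G(\omega')\le\kappa|\mathcal B| .$$

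Together these bounds give $I_j(\omega)\le I_j(S^j\omega)+Cj\sqrt{\kappa T}$. By definition $I_{2j}(\omega)=I_j(\omega)+I_j(S^j\omega)$, so
$$\frac{I_j(\omega)}j\le\frac{I_{2j}(\omega)}{2j}+C\sqrt{\kappa T}.$$
Iterate from $j=1$ up to the power of two $j\in(T/2,T]$, at which $I_j(\omega)/j\le G(\omega)/j\le4\kappa$. This yields
$$I_1(\omega)\le4\kappa+C\sqrt{\kappa T}\log T\le C\Lambda .$$
Finally, $P_t\preceq P_{T+1}$ gives (b). ∎

### G. Proof of Lemma 5

The case $i=0$ is trivial. By Lemma 4(b), there is a vector $\theta$ with $\theta^\top P_{t+1}\theta=1$ and $\theta_0\ge e^{-C\Lambda}$, namely the normalized zeroth column of $P_{t+1}^{-1}$. It depends only on the fixed history.

Since $q_kq_k^\top\preceq\sigma_k^2P_k$, we have $P_{k+1}\preceq(1+T^4)P_k$. For an admissible continuation and $t<k\le t+N$, the Cauchy–Schwarz inequality and Lemma 4(a) give
$$\rho^t|\theta^\top q_k|\le\rho^t(1+T^4)^{N/2}\sigma_{t+N}\le T^{CN}\beta.\tag{11}$$

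Take two admissible continuations, marking the second with primes. Define the polynomials
$$\Theta(z)=\sum_{j=0}^T\theta_jz^j,\qquad X(z)=\sum_{l=1}^NX_lz^l,\qquad X_l=\rho^t(D_{t+l}-D'_{t+l}).$$
For $l\le N$, the coefficient of $z^l$ in $\Theta X$ is $\rho^t\theta^\top(q_{t+l}-q'_{t+l})$, which (11) controls. Since $\|\theta\|\le1$ and $|X_l|\le8\rho^{-N}$, the absolute values of the remaining coefficients sum to at most $T^{CN}$. On the circle $|z|=R=\beta^{1/N}\le1$ we therefore have $|\Theta X|\le T^{CN}\beta$.

Let $\mathcal M(Q)$ be the geometric mean of $|Q|$ on this circle. It is multiplicative. Jensen's formula gives $|Q(0)|\le\mathcal M(Q)$, and Mahler's inequality [14] gives $|Q_l|R^l\le2^N\mathcal M(Q)$ when $\deg Q\le N$. Hence, for $l\le N/4$,
$$|X_l|\le\frac{2^NR^{-l}\mathcal M(\Theta X)}{\theta_0}\le e^{C\Lambda}T^{CN}\beta^{1-l/N}\le e^{C\Lambda}T^{CN}\beta^{3/4}.$$

The sequence $v-v'$ vanishes up to time $t$, and its second difference at time $t+l$ is $\rho^lX_l$. Summing twice costs a factor of at most $N^2$ and proves the lemma. ∎

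### H. Proof of Theorem 3

The class grows with $\rho$, so we may assume $\rho\le1/2$. We give the proof for $p=1$. For larger $p$, add half the squared norm of the other input coordinates to $\varphi$ and to each $\varphi_\ell$ below, and apply the argument to the first coordinate.

The plant (2) is fixed, and its state is a known function of past inputs. Knowing the plant or measuring its state therefore adds no information. Constants in this proof depend only on $\rho$, and $T$ is large.

*Step 1: a random utility.* Draw $\xi\sim\mathcal N(0,I)$ and independent $U_1,\dots,U_T$ uniform on $[-1,1]$. For a large constant $C_1$, put
$$\epsilon_\ell=e^{-C_1\Lambda}T^{-6\ell},\qquad a_0=0,\qquad a_{\ell+1}=a_\ell+\epsilon_\ell U_{\ell+1}/T,\qquad J_\ell=[a_\ell-\epsilon_\ell,a_\ell+\epsilon_\ell].$$
Then $J_{\ell+1}$ lies in the middle half of $J_\ell$. Define $\varphi_0(u)=u^2/2$,
$$\varphi_{\ell+1}(u)=\varphi_\ell(u)-(a_{\ell+1}-a_\ell)\,\epsilon_\ell\,\psi\Big(\frac{u-a_\ell}{\epsilon_\ell}\Big),$$
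and $\varphi=\varphi_T$.

By induction, $\varphi_\ell(u)-(u-a_\ell)^2/2$ is constant on $J_\ell$. The second derivatives of the successive corrections have disjoint supports and are bounded by $\sup|\psi''|/T$. Thus $\frac12\le\varphi''\le\frac32$, and $u^*=a_T$ lies in every $J_\ell$. Moreover,
$$|\varphi-\varphi_\ell|\le\epsilon_\ell^2\ \text{ everywhere},\qquad\varphi=\varphi_\ell\ \text{ outside }J_\ell.\tag{12}$$

In (3), $\|\nabla_x\Phi\|\le(1+1/\rho)\|\xi\|/T$. By Markov's inequality this is at most $1$ with probability $1-O(1/T)$. On that event the instance belongs to $\mathcal C(K_0,\rho,p)$, where $K_0=2+2\sup|\psi'|+\sup|\psi''|$.

*Step 2: an auxiliary experiment.* We run the controller on simulated answers. With independent standard Gaussians $\zeta_k$, and with $\sigma_k$ from (5), let
$$z_k=\xi^\top q_k+T^{-2}\sigma_k\zeta_k,\qquad k\ge0 .$$
Maintain a level $\ell$, initially $0$. At each step $k=2,\dots,T-1$, once $u_k$ has been chosen, proceed as follows.

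- Call the step *sharp* if $\rho^k\sigma_k\le\beta_\ell:=T^3\epsilon_\ell^2$.
- Call it a *hit* if it is sharp and $u_k$ or $u_{k-1}$ lies in $J_\ell$. At a hit, increase $\ell$ by one.
- Using the updated level, give the answer
$$-\operatorname{sgn}\big(\varphi_\ell(u_k)-\varphi_\ell(u_{k-1})+T^{-1}\rho^kz_k\big).$$

Until the level exceeds $\ell$, the experiment does not use $U_{\ell+1}$.

*Step 3: hits are rare.* Let $H=\lceil\sqrt{T\log T}\rceil$. Suppose a hit at time $t$ raises the level from $\ell$ to $\ell+1$. Consider the sets
$$\{u_{t-1}\},\qquad\{u_t\},\qquad Z(t,i,N,\beta_\ell)\quad\text{for }1\le N\le\min\{H,T-t\},\ 0\le i\le N/4 .$$
There are at most $T^2$ of them, and they are determined before $U_{\ell+1}$ is used. Since $H\log T\le2\Lambda$, Lemma 5 bounds their diameters by $e^{C\Lambda}\epsilon_\ell^{3/2}$, with $C$ independent of $C_1$. For large $C_1$ this is at most $\epsilon_{\ell+1}$.

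The interval $J_{\ell+1}$ therefore meets any one of these sets with probability at most
$$\frac{3\epsilon_{\ell+1}}{2\epsilon_\ell/T}=\tfrac32T^{-5}.$$
Let $\mathcal E$ be the event that at every hit the new interval avoids all these sets. A union bound gives $\mathbb P(\mathcal E)\ge1-\frac32T^{-2}$.

On $\mathcal E$, let $t_1<\dots<t_s$ be the hits in a window of $H$ consecutive steps. Fix $\nu<s$, let $\ell$ be the level just before $t_\nu$, and put $N=t_s-t_\nu$ and $i=t_{\nu+1}-t_\nu$. Step $t_s$ is sharp and the thresholds decrease with the level, so $\rho^{t_s}\sigma_{t_s}\le\beta_\ell$. The actual continuation after $t_\nu$ is thus admissible in Lemma 5.

If $i\le N/4$, both $v_{t_\nu+i}$ and $v_{t_\nu+i-1}$ belong to sets that $J_{\ell+1}$ avoids. This contradicts the hit at $t_{\nu+1}$, because $\psi$ is the identity on $J_{\ell+1}$. Hence
$$t_s-t_{\nu+1}<\tfrac34(t_s-t_\nu),$$
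and $s\le2+\log_{4/3}H$. Summing over windows, the final level $\ell_f$ satisfies, on $\mathcal E$,
$$\ell_f\le C(1+T/H)\log H\le C\sqrt{T\log T}.\tag{13}$$

*Step 4: the remaining error.* The event $\{\ell_f=\ell\}$ and the value of $u_T$ on it do not depend on $U_{\ell+1}$. Therefore
$$\mathbb P\big(|u_T-a_{\ell_f+1}|\le2\epsilon_{\ell_f+1}\big)\le2T^{-5}.$$
Since $u^*\in J_{\ell_f+1}$, (13) shows that with probability $1-O(T^{-2})$,
$$|u_T-u^*|\ge\epsilon_{\ell_f+1}\ge e^{-C\Lambda}.\tag{14}$$

*Step 5: the simulated answers are the true ones.* Let $\mathcal G_k$ be generated by the controller's seed, all the $U_\ell$, and $z_0,\dots,z_{k-1}$. It determines $u_1,\dots,u_k$, the quantities $q_k$ and $\sigma_k$, and the updated level $\ell$ at step $k$.

Each $z_i$ is a linear Gaussian observation whose design is determined by $\mathcal G_i$. Given $\mathcal G_k$, the vector $\xi$ is therefore Gaussian with covariance $P_k^{-1}$, and $\xi^\top q_k$ has variance $\sigma_k^2$.

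Define the $\mathcal G_k$-measurable discrepancy
$$\chi_k=T\rho^{-k}\big[(\varphi_\ell-\varphi)(u_k)-(\varphi_\ell-\varphi)(u_{k-1})\big].$$
At a step that is not sharp, (12) gives $|\chi_k|\le2T^{-2}\sigma_k$. At a sharp step, on $\mathcal E$, both inputs lie outside the updated interval, so $\chi_k=0$.

Suppose $|\chi_k|\le2T^{-2}\sigma_k$. By (4), the simulated answer can differ from the user's answer to the same inputs only if
$$\big|\xi^\top q_k+T\rho^{-k}(\varphi(u_k)-\varphi(u_{k-1}))\big|\le T^{-2}\sigma_k(2+|\zeta_k|).$$
The conditional density of $\xi^\top q_k$ is at most $1/(\sqrt{2\pi}\sigma_k)$, and $\zeta_k$ is independent of $\xi$ and $\mathcal G_k$. This event thus has conditional probability at most $3T^{-2}$.

Summing over $k$, all answers agree with probability $1-O(1/T)$. When they agree, the real closed loop with the same seed produces the same inputs, by induction on $k$.

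Consequently, with probability $1-O(1/T)$ over the instance and the seed, the instance lies in the class and (14) holds in the real closed loop. Averaging gives one fixed instance in the class for which (14) holds with probability $1-O(1/T)$ over the seed. ∎
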